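# Fully scheduled tube model predictive control for LPV systems: matching quasi-polynomial bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heterogeneously parameterized tube controller of Hanema, Lazar and Tóth is implemented as a linear program (LP) under one structural condition: the predicted control laws must ignore every scheduling variable that enters the input matrix. This paper determines the cost of dropping that condition. Suppose that the constraints are polytopic, that the scheduling sets have at most $q$ vertices, and that the terminal set is a $\lambda$-contractive polytope with $f$ facets. Let $L$ bound the effect of the scheduling on the next state, measured relative to the terminal set. Polynomial control laws of degree $d<L^2\ln f/(2\varepsilon^2(1-\lambda)^2)$ are shown to recover, up to scaling by $1-\varepsilon$, the domain of attraction that the same tube structure has with unrestricted control laws. The resulting controller is recursively feasible and exponentially stabilizing, and it solves an LP whose branching number is at most $q^{d+1}$ instead of $q$. Conversely, for $\varepsilon\le1/2$, $L\geq24$ and $L/\varepsilon$ between a large constant and a small power of $q$, there are systems with $\lambda=1/2$ and of size polynomial in $q$ for which every LP with this guarantee needs $q^{\Omega(L^2\varepsilon^{-2}\ln f)}$ inequalities. This lower bound is unconditional and holds for every parameterization. For $\varepsilon=0$, even semidefinite programming is insufficient in general.

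## 1. Introduction

This paper concerns model predictive control (MPC) of linear parameter-varying (LPV) systems $x(k+1)=A(\theta(k))x(k)+B(\theta(k))u(k)$ in which both matrices depend affinely on a measured scheduling variable $\theta$. A tube-based controller predicts a sequence of sets, together with control laws that steer each set into the next [2,3]. Hanema, Lazar and Tóth [1] let the parameterization of this tube change along the horizon. Their implementable design is a scenario tree followed by cross sections that are homothetic to the terminal set.

That design rests on an assumption made in [1, Section 5.2]: a predicted control law may not depend on any component of $\theta$ on which $B$ depends. The successor state is then affine in each group of scheduling variables, so that finitely many vertex tests suffice. The assumption discards information that the controller will have when the input is applied, and it can make a stabilizable system impossible to stabilize. The input pre-filter of [6], suggested in [1] as an alternative, has the same drawback (Section 6.1). Later tube constructions such as [4,5] treat the parameter as unmeasured and do not address this loss.

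The established remedy is to use control laws that are polynomial in the scheduling variable, and to test the coefficients of the closed-loop polynomials. Such Pólya relaxations have been developed for fuzzy control [7], for explicit LPV MPC [8], and for contractive polytopes [9], and they are asymptotically exact in the settings of [7,9]. General quantitative forms of Pólya's theorem [10] concern a given polynomial. They do not say what degree the controller needs, and the control law to be imitated may be discontinuous. Hence, the question that motivates this paper is how large an LP must be to exploit the whole measurement.

The first contribution is an upper bound (Theorem 8). Under polytopic constraints and a contractive terminal polytope, a degree that is logarithmic in the number of terminal facets suffices. Apart from the constants $L$, $f$ and $\lambda$, it depends only on the accuracy. In particular, it does not grow with the horizon or with the number of scheduling vertices. The result covers scenario tubes, homothetic tubes and their combination, with cross sections inside the state constraints. The underlying observation is that one-step feasibility under scheduled control is Blackwell's approachability condition [11]. The proof combines an exponential potential [13] with auxiliary target points as in [12], and turns the resulting strategy into a polynomial by symmetrization.

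The second and main contribution is a matching lower bound for all LPs (Theorem 14). For $\lambda=1/2$, $f$ polynomial in $q$, and $L/\varepsilon$ in the range stated there, the worst-case size of a two-step problem is
$$q^{\Theta(L^2\varepsilon^{-2}\ln f)}.$$
Under the assumption of [1], the corresponding size is polynomial. The assumption can therefore be removed at quasi-polynomial cost, and no polynomial-size LP removes it in general.

The hard systems encode dense two-variable constraint problems, which are closely related to free games. For free games of size $s$, upper bounds $s^{O(\varepsilon^{-2}\log s)}$ are known [14,15]. The lower bound in [14] assumes the exponential time hypothesis and has $\varepsilon^{-1}$ in the exponent. The bound proven here is restricted to LPs, but it is unconditional and has the exponent $\varepsilon^{-2}$. Its proof uses the factorization argument of Yannakakis [16] and a large-alphabet version of the lifting theorem of Kothari, Meka and Raghavendra [17], derived below with techniques from [18,19]. The locally consistent Gaussian distributions come from [20], and the use of random couplings is related to [21].

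Section 2 gives the setting. Section 3 develops the polynomial control laws and Section 4 the controller. Section 5 proves the lower bound. Section 6 contains two examples, one of which rules out exact semidefinite formulations. Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation and basic definitions

The integers from $a$ to $b$ are denoted by $[a..b]$, the Minkowski sum by $\oplus$, and the all-ones vector by $\mathbf 1$. For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry. A PC-set is compact, convex, and has the origin in its interior.

A set $\mathcal D$ is *described by an LP with $r$ inequalities* if it is the projection onto $x$ of a polyhedron in variables $(x,\xi)$ given by $r$ linear inequalities and any number of linear equations. The coefficients are arbitrary real numbers. They may depend on the system and on the scheduling information, but not on $x$.

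Besides the convex-concave minimax theorem and Farkas' lemma, the following standard facts are used.

- *Hoeffding's lemma* [13]. If $Z$ has mean zero and lies in an interval of length $L$, then $\mathbb E e^{\nu Z}\le e^{\nu^2L^2/8}$. Consequently, independent uniform signs $\sigma_i$ satisfy $\Pr(\sum_i a_i\sigma_i>t)\le\exp(-t^2/(2\sum_i a_i^2))$ for $t>0$.
- *Bonami's inequality* [23, Chapter 9]. A polynomial $Z$ of degree at most $j$ in independent uniform signs satisfies $(\mathbb E|Z|^p)^{1/p}\le p^{j/2}(\mathbb EZ^2)^{1/2}$ for $p\ge2$.
- *Nets* [24, Chapter 4]. There are at most $9^D$ Euclidean unit vectors $a\in\mathbb R^D$ such that the spectral norm of every symmetric matrix $J$ is at most $2\max_a|a^\top Ja|$.

### 2.2 Problem setting

Consider the system
$$x(k+1)=\Phi(x(k),u(k),\theta(k)),\qquad \Phi(x,u,\theta)=A(\theta)x+B(\theta)u,\tag{1}$$
with $A$ and $B$ affine, $x(k)\in\mathbb X$, $u(k)\in\mathbb U$ and $\theta(k)\in\Theta$. Both $x(k)$ and $\theta(k)$ are known when $u(k)$ is chosen.

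**Assumption 1.** The set $\Theta$ is a polytope. The sets $\mathbb X$, $\mathbb U$ and
$$X_{\rm f}=\{x\mid H_rx\le1,\ r\in[1..f]\}\subseteq\mathbb X$$
are polytopic PC-sets. The constants $\lambda\in[0,1)$ and $L>0$ satisfy:

(i) For all $x\in X_{\rm f}$ and $\theta\in\Theta$, there is a $u\in\mathbb U$ with $\Phi(x,u,\theta)\in\lambda X_{\rm f}$.

(ii) $H_r(\Phi(x,u,\theta)-\Phi(x,u,\theta'))\le L$ for all $r\in[1..f]$, $x\in\mathbb X$, $u\in\mathbb U$ and $\theta,\theta'\in\Theta$.

By compactness, a constant $L$ as in (ii) always exists.

### 2.3 Scheduling tubes and the unrestricted domain of attraction

Fix a horizon $N\ge1$ and a switching index $N_0\in[1..N+1]$. Following [1], a *scheduling tube* is a sequence $\mathbf\Theta=(\Theta_0,\dots,\Theta_{N-1})$ of nonempty polytopes in $\Theta$, each with at most $q$ vertices. The relation $\mathbf\Theta^+\sqsubseteq\mathbf\Theta$ means that $\Theta_i^+\subseteq\Theta_{i+1}$ for all $i\in[0..N-2]$.

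**Definition 2.** A *tube* for $(x,\mathbf\Theta)$ is a sequence of compact convex sets $X_0,\dots,X_N\subseteq\mathbb X$ such that:

(i) $x\in X_0$ and $X_N\subseteq X_{\rm f}$.

(ii) For $i\ge N_0$, $X_i=z_i\oplus\alpha_iX_{\rm f}$ for some vector $z_i$ and some $\alpha_i\ge0$.

(iii) For all $i<N$, $y\in X_i$ and $\theta\in\Theta_i$, there is a $u\in\mathbb U$ with $\Phi(y,u,\theta)\in X_{i+1}$.

The set $\mathcal X^\star(\mathbf\Theta)$ of states that have a tube is the *unrestricted domain of attraction* (DOA).

No structure or regularity is imposed on the control laws in (iii). For $N_0=N+1$, the set $\mathcal X^\star(\mathbf\Theta)$ is the full $N$-step DOA of dynamic programming, because the backward reachable sets are compact and convex and can serve as cross sections.

## 3. Fully scheduled tubes: fundamentals

### 3.1 Control tables

Fix a degree $d\ge0$. The next definition expresses the coefficient test of [7–9] in a form suited to the proofs.

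**Definition 3.** Let $\Theta'=\operatorname{convh}\{\theta^1,\dots,\theta^q\}\subseteq\Theta$. A *table* is a map $U:[1..q]^d\to\mathbb U$ that is invariant under permutations of its arguments. Its *successor points* at a state $x$ are
$$s_\tau(x,U)=\frac1{d+1}\sum_{t=1}^{d+1}\Phi\bigl(x,U(\tau_{-t}),\theta^{\tau_t}\bigr),\qquad\tau\in[1..q]^{d+1},\tag{2}$$
where $\tau_{-t}$ is $\tau$ with entry $t$ deleted. A transition $X\to Y$ is *certified on $\Theta'$ at cost $\ell$* if every $x\in X$ has a table $U$ whose successor points all lie in $Y$ and which satisfies $\|Qx\|+\|RU(\sigma)\|\le\ell$ for all $\sigma$.

Here $Q$ and $R$ are tuning matrices, and $Q$ has full column rank. By symmetry, the numbers of table entries and of successor points are both at most
$$\hat q=\binom{q+d}{d+1}\le q^{d+1}.$$
Degree zero gives the vertex test for a control law that ignores $\theta$.

**Lemma 4.** Let $Y$ be convex, and let $X\to Y$ be certified on $\Theta'$ at cost $\ell$. Then:

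(i) $\operatorname{convh}X\to Y$ is certified at cost $\ell$, and $\gamma X\to\gamma Y$ is certified at cost $\gamma\ell$ for all $\gamma\in[0,1]$.

(ii) $X\to Y$ is certified at cost $\ell$ on every polytope $\Theta''\subseteq\Theta'$.

(iii) For all $x\in X$ and $\theta\in\Theta'$, there is a $u\in\mathbb U$ with $\Phi(x,u,\theta)\in Y$.

**Proof.** *Proof of (i).* The points (2) are linear in $(x,U)$, the cost is convex and homogeneous, and $\mathbb U$ is a PC-set.

*Proof of (ii).* Write vertex $a$ of $\Theta''$ as $\sum_jp^a_j\theta^j$, with $p^a$ a probability vector. Given a tuple $\sigma'$ of new vertex indices, form a random tuple $\sigma$ by replacing each entry $a$, independently, with an index drawn from $p^a$. Then $U'(\sigma')=\mathbb E\,U(\sigma)$ is a table, and it satisfies the same cost bound. In each term of (2), the random input $U(\tau_{-t})$ is independent of $\theta^{\tau_t}$. Since $\Phi$ is separately affine in $u$ and $\theta$, it follows that $s_{\tau'}(x,U')=\mathbb E\,s_\tau(x,U)\in Y$.

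*Proof of (iii).* Apply (ii) with $\Theta''=\{\theta\}$. ∎

For $\theta=\sum_jp_j\theta^j$, the input obtained in (iii) is
$$u=\sum_{\sigma\in[1..q]^d}p_{\sigma_1}\cdots p_{\sigma_d}\,U(\sigma).$$
A table thus represents a control law of degree $d$ in the convex multipliers of $\theta$.

### 3.2 Approximation of arbitrary control laws

Lemma 4(iii) has an approximate converse. Define
$$\eta_d=L\sqrt{\frac{\ln f}{2(d+1)}}.$$

**Proposition 5.** Let Assumption 1 hold, let $x\in\mathbb X$, let $\Theta'\subseteq\Theta$ be a polytope, and let $Y$ be compact and convex. Suppose that for each $\theta\in\Theta'$ there is a $u\in\mathbb U$ with $\Phi(x,u,\theta)\in Y$. Then there is a table whose successor points at $x$ all lie in $Y\oplus\eta_dX_{\rm f}$.

**Proof.** Put $T=d+1$ and $\nu=L^{-1}\sqrt{8\ln f/T}$. For $a=(u,y)\in\mathbb U\times Y$, define
$$e_j(a)=\Phi(x,u,\theta^j)-y,\qquad\Psi(s)=\sum_{r=1}^f e^{\nu H_rs}.$$

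Fix a vector $s$. For each probability vector $p$, the hypothesis at $\theta=\sum_jp_j\theta^j$ gives an $a$ with $\sum_jp_je_j(a)=0$. For fixed $r$, the numbers $H_re_j(a)$ lie in an interval of length $L$. Hoeffding's lemma therefore gives
$$\sum_jp_j\Psi(s+e_j(a))\le e^{\nu^2L^2/8}\Psi(s).$$
The left-hand side is continuous, convex in $a$, and linear in $p$. By the minimax theorem, there is a single $a(s)\in\mathbb U\times Y$ such that
$$\Psi\bigl(s+e_j(a(s))\bigr)\le e^{\nu^2L^2/8}\Psi(s)\quad\text{for all }j.\tag{3}$$

For an arbitrary sequence $j_1,\dots,j_T$, set
$$s^0=0,\qquad(u_t,y_t)=a(s^{t-1}),\qquad s^t=s^{t-1}+e_{j_t}(u_t,y_t).$$
The input $u_t$ depends only on the preceding indices, so write $u_t=K(j_1,\dots,j_{t-1})$. From (3), $\Psi(s^T)\le fe^{T\nu^2L^2/8}$. Hence, for every $r$,
$$\frac{H_rs^T}{T}\le\frac{\ln f}{\nu T}+\frac{\nu L^2}{8}=\eta_d.$$
The average of the $y_t$ lies in $Y$, and so
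$$\frac1T\sum_{t=1}^T\Phi\bigl(x,K(j_1,\dots,j_{t-1}),\theta^{j_t}\bigr)\in Y\oplus\eta_dX_{\rm f}.\tag{4}$$

For $\sigma\in[1..q]^d$, reorder its entries uniformly at random, draw $t$ uniformly from $[1..T]$, and apply $K$ to the first $t-1$ entries. Let $U(\sigma)$ be the expected result. This defines a table.

Now fix $\tau\in[1..q]^T$ and average (4) over all orderings of the $T$ positions of $\tau$. The position placed at time $t$ is uniform. Given this position and $t$, the preceding positions form a uniform ordered sample of size $t-1$ from the others. The average is therefore exactly $s_\tau(x,U)$, and it lies in the convex set $Y\oplus\eta_dX_{\rm f}$. ∎

The complexity of $Y$ does not enter $\eta_d$. Only the set in which the error is measured does. For this reason, the same degree can be used at every prediction step.

## 4. Fully scheduled tubes: algorithm

### 4.1 The tube synthesis problem

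Given $\varepsilon\in(0,1)$, choose
$$d+1=\left\lceil\frac{L^2\ln f}{2\varepsilon^2(1-\lambda)^2}\right\rceil.\tag{5}$$
Then $\eta_d\le\varepsilon(1-\lambda)$, so that $\mu=\lambda+\eta_d<1$. Let $\bar\ell=\max_{x\in X_{\rm f}}\|Qx\|+\max_{u\in\mathbb U}\|Ru\|$.

**Definition 6.** The *synthesis problem* for $(x,\mathbf\Theta)$ has a finite list of nodes at each stage $i\in[0..N]$. Each node of a stage $i<N$ carries a table on $\Theta_i$. The constraints are:

(i) The only node of stage $0$ is $x$.

(ii) For $1\le i<N_0$, the nodes of stage $i$ are the successor points of the nodes of stage $i-1$.

(iii) For $i\ge N_0$, the nodes of stage $i$ are $z_i+\alpha_i\bar x$, where $\bar x$ ranges over the vertices of $X_{\rm f}$ and $\alpha_i\ge0$. Every successor point $s$ of stage $i-1$ satisfies $H_r(s-z_i)\le\alpha_i$ for all $r$.

(iv) All nodes lie in $\mathbb X$. Those of stage $N$ lie in $\gamma X_{\rm f}$, with $\gamma\in[0,1]$.

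(v) Each node $y$ of a stage $i<N$ and its table $U$ satisfy $\|Qy\|+\|RU(\sigma)\|\le\ell_i$ for all $\sigma$.

The objective is to minimize $\sum_{i<N}\ell_i+\gamma\bar\ell/(1-\mu)$. Its optimal value is $V(x,\mathbf\Theta)$, and the set of feasible initial states is $\mathcal X^d(\mathbf\Theta)$.

This problem is an LP. It has the scenario/homothetic structure of [1], with branching number $\hat q$ in place of $q$. If $X_{\rm f}$ has $q_{\rm f}$ vertices, the number of inequalities is
$$O\bigl(N(q_{\rm f}+\hat q^{\,N_0-1})\,\hat q\,n_{\rm c}\bigr),\tag{6}$$
where $n_{\rm c}$ counts the facets of $\mathbb X$, $\mathbb U$ and $X_{\rm f}$ and the rows of $Q$ and $R$.

Call a tube *certified* if each transition $X_i\to X_{i+1}$ is certified on $\Theta_i$ at some cost $\ell_i$.

**Lemma 7.** The synthesis problem has a feasible point with given values $\ell_0,\dots,\ell_{N-1}$ and $\gamma\in[0,1]$ if and only if $(x,\mathbf\Theta)$ has a certified tube with these costs and with $X_N\subseteq\gamma X_{\rm f}$.

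**Proof.** Given a feasible point, let $X_i$ be the convex hull of the nodes of stage $i$, and apply Lemma 4(i) and (iii). Conversely, given a certified tube, construct the nodes stage by stage. By induction, the nodes of stage $i$ lie in $X_i$, so each has a table of the required cost with successor points in $X_{i+1}$. ∎

### 4.2 Main result

At time $k$, the controller receives a scheduling tube $\mathbf\Theta_k$ whose first set is $\{\theta(k)\}$ and which, for $k\geq1$, satisfies $\mathbf\Theta_k\sqsubseteq\mathbf\Theta_{k-1}$. It solves the synthesis problem and applies the single entry of the table of stage $0$.

**Theorem 8.** Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and choose $d$ by (5). Then, for all $N$ and $N_0$:

(i) $(1-\varepsilon)\mathcal X^\star(\mathbf\Theta)\subseteq\mathcal X^d(\mathbf\Theta)\subseteq\mathcal X^\star(\mathbf\Theta)$ for every scheduling tube $\mathbf\Theta$.

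(ii) If $x(0)\in\mathcal X^d(\mathbf\Theta_0)$, the controller remains feasible and the constraints hold at all times.

(iii) There are constants $C$ and $\varrho<1$ such that all these closed-loop trajectories satisfy $\|x(k)\|\le C\varrho^k\|x(0)\|$.

**Proof.** *Proof of (i).* The second inclusion follows from Lemma 7. For the first, let $(X_i)$ be a tube for $(x,\mathbf\Theta)$ and put
$$\tilde X_i=(1-\varepsilon)X_i\oplus\varepsilon X_{\rm f}.$$
These sets lie in $\mathbb X$ and satisfy conditions (i) and (ii) of Definition 2 for the state $(1-\varepsilon)x$. Take a point of $\tilde X_i$ and a value $\theta\in\Theta_i$. The convex combination of the inputs from Definition 2(iii) and Assumption 1(i) steers this point into
$$Y=(1-\varepsilon)X_{i+1}\oplus\varepsilon\lambda X_{\rm f}.$$
Since $\varepsilon\lambda+\eta_d\le\varepsilon$, it holds that $Y\oplus\eta_dX_{\rm f}\subseteq\tilde X_{i+1}$. By Proposition 5, $(\tilde X_i)$ is a certified tube.

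*Proof of (ii).* Apply Proposition 5 with $Y=\lambda X_{\rm f}$, and then Lemma 4(i). This shows that, on every polytope in $\Theta$ and for every $\gamma\in[0,1]$,
$$\gamma X_{\rm f}\to\mu\gamma X_{\rm f}\ \text{ is certified at cost }\gamma\bar\ell.\tag{7}$$
Let $(X_i)$ be a certified tube corresponding to an optimal solution at time $k$, so that $x(k+1)\in X_1$. As in [1], shift it to obtain
$$X_1,\ \dots,\ X_{N-1},\ \gamma X_{\rm f},\ \mu\gamma X_{\rm f}.$$
By Lemma 4(ii), the inclusion $X_N\subseteq\gamma X_{\rm f}$, and (7), this is a certified tube for $(x(k+1),\mathbf\Theta_{k+1})$.

*Proof of (iii).* Because $\gamma\bar\ell+\mu\gamma\bar\ell/(1-\mu)=\gamma\bar\ell/(1-\mu)$, the shifted tube gives
$$V(x(k+1),\mathbf\Theta_{k+1})\le V(x(k),\mathbf\Theta_k)-\|Qx(k)\|.\tag{8}$$
Let $\psi$ be the gauge of $X_{\rm f}$. For $x\in X_{\rm f}$, the tube $X_i=\mu^i\psi(x)X_{\rm f}$ gives $V\le\bar\ell\psi(x)/(1-\mu)$. At all other feasible states $\psi(x)>1$, and $V$ is uniformly bounded because $\mathbb X$ and $\mathbb U$ are compact. Hence $\|Qx\|\le V(x,\mathbf\Theta)\le C_0\|Qx\|$ for some $C_0>1$ that is independent of $(x,\mathbf\Theta)$. By (8), $V$ contracts by the factor $1-1/C_0$ at every step, which proves the claim. ∎

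**Remark 9.** In [1], a cross section may protrude from $\mathbb X$ provided that the reachable states do not. To allow this within a polytope $\mathbb W\supseteq\mathbb X$, compute $L$ over $\mathbb W$ and use the targets $X_{i+1}\cap\mathbb X$. The same proof applies, because $(1-\varepsilon)(X_{i+1}\cap\mathbb X)\oplus\varepsilon X_{\rm f}\subseteq\tilde X_{i+1}\cap\mathbb X$.

## 5. Fully scheduled tubes: a lower bound for all linear programs

Throughout this section, $N\ge2$, $N_0$ is arbitrary, and $\mathbf\Theta$ is any scheduling tube with $\Theta_1=\Theta$. In particular, $\Theta_0$ may be a single measured value. Let $\mathcal S(\mathbf\Theta)$ be the set of states in $\mathbb X$ from which some causal scheduled controller keeps the state in $\mathbb X$ for two steps. It contains $\mathcal X^\star(\mathbf\Theta)$, as well as the DOA of every controller that guarantees constraint satisfaction.

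### 5.1 The system

Fix an integer $n\ge1$, a finite set $\Sigma$, and a number $\Lambda\ge1$. Put $q_0=n|\Sigma|$ and $\Gamma=3\Lambda$. Let $\Theta$ be the probability simplex in $\mathbb R^{q_0}$, with coordinates indexed by $[1..n]\times\Sigma$. Define
$$\Delta_i(\theta)=\sum_{\zeta\in\Sigma}\theta_{i,\zeta}-\frac1n,\qquad i\in[1..n],$$
and call $\theta$ *balanced* if $\Delta(\theta)=0$.

The state $(F,G,y)$ consists of two $q_0\times q_0$ matrices and a vector in $\mathbb R^{q_0}$. The input is $(u,v)\in\mathbb R^{q_0}\times\mathbb R^n$. The dynamics
$$F^+=0,\qquad G^+=F,\qquad y^+=G\theta+u+\bigl(v^\top\Delta(\theta)-u^\top\theta\bigr)\mathbf 1\tag{9}$$
are of the form (1). With the simplex $S=\{y\mid y\le\mathbf 1,\ \mathbf 1^\top y\ge-q_0\Gamma\}$, the constraints are
$$\|F\|\le\Gamma,\quad\|G\|\le\Gamma,\quad y\in S,\qquad\|u\|\le\Gamma,\quad\|v\|\le2\Gamma.$$
Let $P$ be a simplex in $\{F\mid\|F\|\le1/4\}$ with the origin in its interior, and set $X_{\rm f}=P\times2P\times S$.

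The set $S$ contains the cube $\{y\mid\|y\|\le1\}$, so the zero input maps $X_{\rm f}$ into $X_{\rm f}/2$. Changing $\theta$ leaves $F^+$ and $G^+$ unchanged, and it changes each entry of $y^+$ by at most $2\Gamma+4\Gamma+2\Gamma$. Assumption 1 therefore holds with
$$\lambda=\tfrac12,\qquad L=24\Lambda,\qquad f=2q_0^2+q_0+3.$$
The terminal set has $(q_0^2+1)^2(q_0+1)$ vertices. Define
$$\mathcal F=\{F\mid\|F\|\le\Gamma,\ \theta^\top F\theta\le1\text{ for all balanced }\theta\in\Theta\}.$$

**Lemma 10.** The following statements are equivalent: (a) $F\in\mathcal F$; (b) $(F,0,0)\in\mathcal X^\star(\mathbf\Theta)$; (c) $(F,0,0)\in\mathcal S(\mathbf\Theta)$.

**Proof.** Clearly (b) implies (c). Assume (c). Then $\|F\|\le\Gamma$, and $G(1)=F$ for any first input. If $\theta=\theta(1)$ is balanced, (9) gives $\theta^\top y(2)=\theta^\top F\theta$ for any second input. Since $y(2)\le\mathbf 1$, (a) follows.

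Assume (a). The zero input leads to the state $(0,F,0)$. Given the next value $\theta$, rescale each of its $n$ blocks to mass $1/n$, filling blocks of zero mass arbitrarily. This gives a balanced $\theta'$ with $\|\theta-\theta'\|_1=\|\Delta(\theta)\|_1$, so that
$$|\theta'^\top F\theta'-\theta^\top F\theta|\le2\Gamma\|\Delta(\theta)\|_1.$$
Hence an admissible $v$ satisfies $v^\top\Delta(\theta)=\theta'^\top F\theta'-\theta^\top F\theta$. With the admissible input $u=-F\theta$, it follows that $y^+=(\theta'^\top F\theta')\mathbf 1\in S$. Thus $\{(F,0,0)\},\{(0,F,0)\},X_{\rm f},\dots,X_{\rm f}$ is a tube. Condition (ii) of Definition 2 holds because a singleton corresponds to $\alpha_i=0$. ∎

### 5.2 A gap between local and global distributions

Let $W=\{-1,1\}^b$, a group under entrywise multiplication, and put $M=2^b$. A *character* of $W^n$ is a product of some of the $nb$ signs in $w=(w_1,\dots,w_n)$. Its support is the set of indices $i$ for which it uses a sign of $w_i$, and $|\chi|$ is the size of the support of $\chi$. The characters form an orthonormal basis for the uniform measure. At most $(nM)^j$ of them have $|\chi|\le j$.

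**Definition 11.** A *$D$-local family* assigns a probability distribution on $W^I$ to every $I\subseteq[1..n]$ with $|I|\le D$, consistently under taking marginals. Its *pseudo-expectation* $\tilde{\mathbb E}$ is the linear functional that maps a character $\chi$ to its local expectation if $|\chi|\le D$, and to zero otherwise.

On a function of at most $D$ coordinates, $\tilde{\mathbb E}$ is an ordinary expectation.

**Lemma 12.** Let $b$ be odd, $D\ge\max\{b,2\}$, $n=10^6D$ and $\delta=2\sqrt{b/n}$. There are functions $g_{ij}:W^2\to[-1,1]$ with $g_{ii}=0$, and a $D$-local family, such that
$$g(w)=\frac1{n^2}\sum_{i,j}g_{ij}(w_i,w_j)$$
satisfies $\max_wg(w)\le\delta$ and $\tilde{\mathbb E}g\ge3\delta$.

**Proof.** Let $J$ be a symmetric $n\times n$ matrix with zero diagonal and independent uniform signs above the diagonal. Set $g_{ij}(w_i,w_j)=J_{ij}\operatorname{sgn}(w_i^\top w_j)$.

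For fixed $w$, Hoeffding's bound gives $\Pr(g(w)>\delta)\le e^{-\delta^2n^2/4}=e^{-bn}$. There are $2^{bn}$ values of $w$, so $\max g\le\delta$ with probability greater than $1/2$.

For a fixed Euclidean unit vector $a$, the same bound gives $\Pr(|a^\top Ja|>10\sqrt D)\le2e^{-25D}$. Take a net in each coordinate subspace of dimension $D$. Together these nets have at most $(9en/D)^D\le e^{18D}$ points. With probability greater than $1/2$, every principal submatrix $J_I$ with $|I|\le D$ therefore has spectral norm at most $20\sqrt D$. Fix a matrix $J$ with both properties.

Put $\kappa=1/(20\sqrt D)=50/\sqrt n$. For $|I|\le D$, the matrix $\mathrm{Id}+\kappa J_I$ is positive semidefinite. Draw $b$ independent centered Gaussian vectors with this covariance, and let $w_i$ collect the signs of their $i$-th entries. Marginalizing a Gaussian vector restricts its covariance to a principal submatrix, so this is a $D$-local family.

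For $i\ne j$, the value $g_{ij}(w_i,w_j)$ is the majority of $b$ independent signs. By the arcsine formula for Gaussian signs, each has mean
$$\beta=\tfrac2\pi\arcsin\kappa\in[2\kappa/\pi,\ \kappa].$$
Let $m(t)$ be the expected majority of $b$ independent signs of mean $t$. Then $m(0)=0$, and for $0\le t\le b^{-1/2}$,
$$m'(t)=b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-t^2)^{(b-1)/2}\ge\frac{b}{\sqrt{2b}}\,e^{-1/2}\ge0.4\sqrt b.$$
Since $\beta\le\kappa\le b^{-1/2}$, it follows that $m(\beta)\ge12\sqrt{b/n}=6\delta$. Thus $\tilde{\mathbb E}g=(1-1/n)m(\beta)\ge3\delta$. ∎

### 5.3 From local distributions to arbitrary linear programs

Take $\Sigma=[1..M^{23}]\times W$, so that $|\Sigma|=M^{24}$. A *relabeling* $\pi$ is a tuple of maps $\pi_i:\Sigma\to W$, $i\in[1..n]$. It acts coordinatewise on $z\in\Sigma^n$.

The next lemma follows the strategy of [17]. What matters for the tight exponent is that $|\Sigma|$ is only polynomial in $|W|$.

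**Lemma 13.** Let $D$ be even, $2\le D\le n\le M$ and $M\ge128$. Let $h:W^n\to[0,1]$ satisfy $\tilde{\mathbb E}h\le-2/M$ for some $D$-local family. Suppose that $\varphi_0,\dots,\varphi_r:\Sigma^n\to\mathbb R_+$ are such that $h\circ\pi$ is a nonnegative combination of them for every relabeling $\pi$. Then $r\ge M^{3D}$.

**Proof.** Suppose that $r+1\le M^{3D}$. Discard zero functions and scale the others to have maximum one. In any representation $h\circ\pi=\sum_la_l\varphi_l$ with $a_l\ge0$, it then holds that $a_l\le1$.

*Step 1: decomposition.* Call a nonempty set $C\subseteq\Sigma^n$ a *piece* if there is a set $I$ with $|I|\le D/2$ such that $z_I$ is constant on $C$ and, for $z$ uniform on $C$,
$$\Pr(z_{I'}=\zeta)\le M^{-12|I'|}\quad\text{for all }I'\text{ disjoint from }I\text{ and all }\zeta\in\Sigma^{I'}.\tag{10}$$

Every set $E\subseteq\Sigma^n$ of density at least $M^{-6D}$ contains a piece. To see this, choose a maximal $I$ for which some value of $z_I$ has probability at least $M^{-12|I|}$ under the uniform distribution on $E$. The empty set has this property, so $I$ exists. Let $C$ be the part of $E$ on which this value is taken. Maximality gives (10). The density of $C$ is at least $M^{-6D-12|I|}$ and at most $M^{-24|I|}$, so $|I|\le D/2$.

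By removing pieces repeatedly, any set is partitioned into pieces and a remainder of density less than $M^{-6D}$. Each $\varphi_l$ is a convex combination of the indicators of at most $|\Sigma|^n$ superlevel sets. Therefore $\varphi_l$ is a nonnegative combination of the indicators of at most $|\Sigma|^{2n}$ pieces, plus a function $e_l\ge0$ of mean at most $M^{-6D}$. Fix these decompositions. They do not depend on $\pi$.

*Step 2: choice of the relabeling.* Draw all $y_i(t)\in W$, for $i\in[1..n]$ and $t\in[1..M^{23}]$, independently and uniformly. Set $\pi_i(t,s)=y_i(t)s$. Every such $\pi$ maps the uniform distribution on $\Sigma^n$ to the uniform distribution on $W^n$.

Consider one of the fixed pieces $C$, with constant coordinates $I$. Let $\chi=\prod_{i\in I'}\chi_i(w_i)$ be a character whose support $I'$ is disjoint from $I$ and has size $j\ge1$. Then
$$c_\chi:=\mathbb E_{z\in C}\,\chi(\pi z)=\sum_{(t_i)_{i\in I'}}\omega(t)\prod_{i\in I'}\chi_i(y_i(t_i)).$$
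Here $\omega(t)$ does not depend on $y$, and $|\omega(t)|$ is at most the probability that the first components of $z_{I'}$ equal $t$. By (10), $|\omega(t)|\le M^{-11j}$, and also $\sum_t|\omega(t)|\le1$.

The variables $\chi_i(y_i(t))$ are independent uniform signs. Hence $\mathbb Ec_\chi^2=\sum_t\omega(t)^2\le M^{-11j}$. Bonami's inequality with $p=M^2$ gives $(\mathbb E|c_\chi|^p)^{1/p}\le M^{-9j/2}$, and Markov's inequality gives
$$\Pr(|c_\chi|>M^{-4j})\le M^{-M^2/2}.$$
There are at most $M^{3D}M^{48n}M^n\le M^{52M}$ pairs $(C,\chi)$, and $52M<M^2/2$. Thus $\pi$ can be fixed so that, for all these pairs,
$$|c_\chi|\le M^{-4|\chi|}.\tag{11}$$

*Step 3: the contribution of a piece.* Define $\rho=\sum_\chi(\tilde{\mathbb E}\chi)\chi$. Then $\tilde{\mathbb E}\phi=\mathbb E_w[\rho(w)\phi(w)]$ for every function $\phi$, where $w$ is uniform. Moreover, $|\rho|\le(nM)^D\le M^{2D}$.

For a piece $C$, let $\iota$ be the indicator that $w_I$ equals the constant value of $(\pi z)_I$ on $C$. If $z$ is uniform on $C$, the density of $\pi z$ with respect to the uniform measure is $M^{|I|}\iota\sum_\chi c_\chi\chi$. The sum runs over characters supported outside $I$, and the trivial character has coefficient one. Consequently,
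$$\mathbb E_{z\in C}\,\rho(\pi z)=M^{|I|}\sum_\chi c_\chi\,\tilde{\mathbb E}[\iota\chi].\tag{12}$$
By (11), $\sum_{|\chi|=j}|c_\chi|\le M^{-2j}$ for $j\ge1$.

If $|\chi|\le D/2$, then $\iota\chi$ depends on at most $D$ coordinates, so $|\tilde{\mathbb E}[\iota\chi]|\le\tilde{\mathbb E}\iota$. These terms of (12) add up to at least
$$M^{|I|}(\tilde{\mathbb E}\iota)\Bigl(1-\sum_{j\ge1}M^{-2j}\Bigr)\ge0.$$
For the other terms, $|\tilde{\mathbb E}[\iota\chi]|\le1$, because $\iota\chi$ is an average of signed characters. It follows that
$$\mathbb E_{z\in C}\,\rho(\pi z)\ge-M^{D/2}\sum_{j>D/2}M^{-2j}\ge-M^{-D/2}.\tag{13}$$

*Step 4: conclusion.* Insert the decompositions of Step 1 into $h\circ\pi=\sum_la_l\varphi_l$. With $z$ uniform on $\Sigma^n$,
$$\tilde{\mathbb E}h=\mathbb E_z[h(\pi z)\rho(\pi z)]=\sum_C\alpha_C\,\mathbb E_{z\in C}\,\rho(\pi z)+\sum_la_l\,\mathbb E_z[e_l(z)\rho(\pi z)],$$
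where $\alpha_C\ge0$ and $\sum_C\alpha_C\le\mathbb E_zh(\pi z)\le1$. By (13), the first sum is at least $-M^{-D/2}$. The second is at least $-M^{3D}M^{-6D}M^{2D}=-M^{-D}$. Since $D\ge2$, this gives $\tilde{\mathbb E}h>-2/M$, a contradiction. ∎

### 5.4 Main result

**Theorem 14.** There is an absolute constant $c>0$ with the following property. Let $\Lambda\ge1$, $\varepsilon\in(0,1/2]$ and the integer $q$ satisfy
$$10^4\le\Lambda/\varepsilon\le q^{1/200}.$$
Then some system (9), with at most $q$ scheduling vertices and with $\lambda=1/2$ and $L=24\Lambda$, satisfies the following. For all $N\ge2$, all $N_0$, and every scheduling tube with $\Theta_1=\Theta$, any LP that describes a set $\mathcal D$ with
$$(1-\varepsilon)\mathcal X^\star(\mathbf\Theta)\subseteq\mathcal D\subseteq\mathcal S(\mathbf\Theta)\tag{14}$$
has at least $q^{\,c\Lambda^2\varepsilon^{-2}\ln q}$ inequalities.

**Proof.** Let $b$ be the largest odd integer with $2^{25b}\le q$. Since $q\ge10^{800}$, it holds that $b\ge(\log_2q)/50\ge50$. Let $D$ be the largest even integer for which $n=10^6D$ satisfies $n\le b\Lambda^2/\varepsilon^2$. Then
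$$D\ge\frac{b\Lambda^2}{2\cdot10^6\,\varepsilon^2}\ge b,\qquad n\le b\,q^{1/100}\le b\,2^{b/2}\le2^b=M.\tag{15}$$
Use the system (9) with this $n$ and with $\Sigma$ as in Section 5.3. It has $q_0=nM^{24}\le q$ scheduling vertices. Take $g$, $\delta$ and the local family from Lemma 12. The choice of $n$ ensures that $\varepsilon\le\Lambda\delta/2$.

Suppose that $\mathcal D$ satisfies (14) and is described with $r$ inequalities. Restrict the LP to states $(F,0,0)$. By Lemma 10, the restricted LP describes a set $\mathcal D_0$ with $(1-\varepsilon)\mathcal F\subseteq\mathcal D_0\subseteq\mathcal F$.

For $z\in\Sigma^n$, let $\theta_z$ be the balanced vector with mass $1/n$ at each index $(i,z_i)$. The function $1-\theta_z^\top F\theta_z$ is affine in $F$ and nonnegative on the nonempty feasible polyhedron of the restricted LP. By Farkas' lemma, it is a nonnegative constant plus a nonnegative combination of the $r$ slacks on this polyhedron. Fixing feasible auxiliary variables for each $F\in\mathcal D_0$ gives
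$$1-\theta_z^\top F\theta_z=\varphi_0(z)+\sum_{l=1}^ra_l(F)\varphi_l(z),\qquad a_l\ge0,\quad\varphi_l\ge0.\tag{16}$$

For a relabeling $\pi$, define the matrix
$$F^\pi_{(i,\zeta),(j,\zeta')}=1+\Lambda\bigl(g_{ij}(\pi_i\zeta,\pi_j\zeta')-\delta\bigr).$$
It satisfies $\|F^\pi\|\le3\Lambda=\Gamma$. For balanced $\theta$, draw the $z_i$ independently with $\Pr(z_i=\zeta)=n\theta_{i,\zeta}$. Since $g_{ii}=0$,
$$\theta^\top F^\pi\theta=1+\Lambda\bigl(\mathbb E\,g(\pi z)-\delta\bigr)\le1.$$
Hence $F^\pi\in\mathcal F$, and $(1-\varepsilon)F^\pi\in\mathcal D_0$. For the latter matrix, the left-hand side of (16) equals $3\Lambda h(\pi z)$, where
$$h=\frac{\varepsilon+(1-\varepsilon)\Lambda(\delta-g)}{3\Lambda}.$$
This function takes values in $[0,1]$. Using $\tilde{\mathbb E}g\ge3\delta$ and $\varepsilon\le\min\{1/2,\Lambda\delta/2\}$ gives
$$\tilde{\mathbb E}h\le\frac{\varepsilon-\Lambda\delta}{3\Lambda}\le-\frac\delta6\le-\frac1{3\sqrt M}\le-\frac2M.$$
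Lemma 13 now yields $r\ge2^{3bD}$. The claim follows from (15) and $b\ge(\log_2q)/50$. ∎

**Corollary 15.** For the systems of Theorem 14, with $N=2$, $N_0=1$ and $\Theta_1=\Theta$, the smallest LP satisfying (14) has $q^{\Theta(L^2\varepsilon^{-2}\ln f)}$ inequalities. The LP of Definition 6 with identity weights attains this order.

**Proof.** In these systems, $q_{\rm f}$ and $n_{\rm c}$ are polynomial in $q$, and $\ln f$ is of order $\ln q$. The upper bound follows from Theorem 8, (5) and (6). The lower bound is Theorem 14. ∎

## 6. Examples

### 6.1 A scalar system with varying input gain

Consider
$$x^+=2x+\theta u,\qquad\theta\in[1,3],\quad|x|\le1,\quad|u|\le3/2.$$
For any input chosen without knowledge of the current $\theta$, the identity $3(2x+u)-(2x+3u)=4x$ shows that $|x^+|\ge|x|$ for $\theta=1$ or for $\theta=3$. No control law satisfying the assumption of [1] can therefore make an interval contractive. A strictly proper pre-filter does not help, since its output at time $k$ is fixed before $\theta(k)$ is measured.

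Now take $d=1$, $\theta^1=1$ and $\theta^2=3$. The table $U(1)=-3x/2$, $U(2)=-x/2$ has successor points $x/2$, $-x/2$ and $x/2$. It certifies that the whole state constraint set is $1/2$-contractive.

### 6.2 A system with five scheduling vertices

The tolerance $\varepsilon$ in Theorem 8 cannot be set to zero, even if semidefinite programs are allowed.

**Proposition 16.** For the system (9) with $n=1$, $|\Sigma|=5$ and $\Lambda=1$, and for $N\geq2$ and $\Theta_1=\Theta$, the set $\mathcal X^\star(\mathbf\Theta)$ is not a projection of the solution set of a finite linear matrix inequality (LMI).

**Proof.** For $n=1$, every $\theta\in\Theta$ is balanced. By Lemma 10, an LMI representation of $\mathcal X^\star(\mathbf\Theta)$ would give one of
$$\mathcal C=\{E=E^\top\mid\|\mathbf 1\mathbf 1^\top-E\|\le3,\ \theta^\top E\theta\ge0\text{ for all }\theta\ge0\}.$$
Multiply the constant term of this LMI by a new variable $t\ge0$. For $t>0$, the projection is $t\mathcal C$. For $t=0$, it is $\{0\}$, because $\mathcal C$ is nonempty and bounded. This represents the conic hull of $\mathcal C$, which is the cone of copositive $5\times5$ matrices. Bodirsky, Kummer and Thom [22] proved that this cone has no such representation. ∎

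## 7. Concluding remarks

The restriction on scheduling dependence in the tube design of [1] can be removed for every polytopically constrained system with a contractive terminal polytope. An arbitrarily small fraction of the DOA is lost, and recursive feasibility and stability are retained. At fixed accuracy and fixed $L$ and $\lambda$, the branching number becomes quasi-polynomial. In the range of Theorem 14, no LP formulation improves its exponent by more than a constant factor.

The lower bound is asymptotic and its constants are very large. It does not preclude low degrees for particular systems, as Section 6.1 shows. Three questions are left open: whether the dependence of (5) on $1-\lambda$ is optimal, whether the enlarged branching number is needed at every stage of a long scenario tree, and whether approximate semidefinite formulations can be smaller than LPs.
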